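# On the information shared through the hidden layer of a multitask neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinitely wide multitask Bayesian neural network with fixed hyperparameters, tasks exchange information only through the correlation of their output weights. We ask how much the shared hidden layer carries at finite width $H$. For $T$ source tasks with uncorrelated output weights, we prove an asymptotically exact formula for their mutual information with a target task. The formula allows general activations and inputs, and lets the sample size and $T$ grow polynomially with $H$. For ReLU networks in fixed input dimension, with effective sample size $1\ll m\ll H/\log^2H$, it holds uniformly in $T$ and has order $(m^2/H)\min(1,Tm/H)$. For two such tasks, the information from the hidden layer and from output correlation add up, and sharing the layer is worth a correlation of order $m/H$. In growing input dimension, sharing can instead start abruptly. For sinusoidal networks with Gaussian weights we find, with its exact constant, a critical number of tasks at which the shared information jumps from a vanishing fraction of its maximum to all of it.

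## 1 Introduction

Hard parameter sharing is a standard way of learning several tasks together: the tasks use the same hidden units, and each has its own output weights, or *head* [2]. Its success is usually credited to the shared units.

Neal [3] observed that at infinite width, outputs with independent heads are independent. Karthikeyan, Bharti and Rai [1] showed that correlated heads give a multitask Gaussian Process (GP) with an Intrinsic Coregionalization Model (ICM) kernel. They concluded that tasks share information through head correlation and hyperparameters, rather than through hidden weights.

The limit removes one of the two mechanisms being compared. In this work we keep both and ask for the exchange rate between them. How much head correlation is a shared layer of width $H$ worth, and how does its value grow with the number of tasks? We measure sharing by mutual information, which is the expected log-loss that a Bayesian learner saves on one task by seeing the others. Our contributions are the following:

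- We derive a formula for the information shared through the hidden layer, with a relative error bound (Claim 2). With many tasks, a GP with an explicitly adapted kernel attains it.
- We compare the two mechanisms (Claim 3). For ReLU networks we find the correlation at which they balance and the number of tasks at which sharing saturates (Claim 4).
- We prove an all-or-nothing transition in the number of tasks (Claim 5). It also shows that the range of $T$ in Claim 2 is optimal up to logarithmic factors.

## 2 Notations

Let $U=(u_1,\dots,u_H)$ be i.i.d. hidden units, and let $z_j\sim\mathcal N(0,\Omega)$ be i.i.d. and independent of $U$. As in [1], with output biases omitted, task $t$ is

$$f_t(x)=H^{-1/2}\sum_{j=1}^H z_j^t\,h(x,u_j).$$

This includes deep networks whose lower layers are frozen or already infinitely wide. We observe $N$ values $f_{t_i}(x_i)$ at fixed inputs, with independent Gaussian noise of positive variance. Their covariance $V$ is that of the multitask GP, at every width. Let $Y$ be the observation vector multiplied by $V^{-1/2}$, and put

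$$P(u)=V^{-1/2}\big[\Omega_{t_it_{i'}}h(x_i,u)h(x_{i'},u)\big]_{i,i'}V^{-1/2},\qquad G=\mathbb EP,\qquad A=P-G.$$

Then

$$Y\mid U\sim\mathcal N(0,I+\Delta),\qquad \Delta=\frac1H\sum_jA(u_j).$$

For a single task, $P=\varphi\varphi^\top$ with $\varphi(u)=V^{-1/2}(h(x_i,u))_i$. Unmarked norms of matrices and tensors are Hilbert–Schmidt norms, and $\gamma=\mathcal N(0,I)$.

The *fluctuation operator* acts on symmetric matrices by

$$\mathcal SB=\frac1{2H}\,\mathbb E\big[\langle A,B\rangle A\big].$$

Its eigenvalues are $s_1\ge s_2\ge\dots\ge0$, with orthonormal eigenmatrices $E_k$. Note that $\mathbb E\|\Delta\|^2=2\operatorname{tr}\mathcal S$.

Let $r$ bound the rank of $P$; the number of tasks will do. Let $\kappa\ge1$ satisfy $\mathbb E\exp(\|P\|_{op}/\kappa)\le2$. This is a leverage bound of the kind used for random features [17]. Let $\eta>0$ be the least eigenvalue of $I-G$, so that $I+\Delta\succeq\eta I$. Our small parameter is

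$$\delta=\ell\left(\sqrt{\kappa/H}+\sqrt r\,\kappa/H\right),\qquad \ell=\log(eNH/\eta).$$

For example, take $n$ inputs of bounded norm, standard Gaussian weights, unit noise and an activation of at most linear growth. Then one task has $\kappa=O(n)$, in any dimension.

We write $O^*(x)$ for $O(x+H^{-10})$. In Section 4 and Appendix A all constants are absolute, and $\delta_0$ is a small absolute constant.

## 3 Finite-Width Networks and Gaussian Processes

In this section we review the closest earlier work.

### 3.1 A fixed number of observations

Celli and Peccati [4] proved optimal rates of convergence to the GP in total variation, and Nica and Ortmann [5] obtained the next correction. Entropic Edgeworth expansions in fixed dimension are due to Bobkov, Chistyakov and Götze [6].

Closest to our question, Roberts, Yaida and Hanin [7, Appendix A] computed perturbatively the mutual information between groups of neurons of a deep network at one input. For one hidden layer, their leading term is the case of one input and fixed $T$ in Claim 2. These expansions describe laws close to the GP, whereas we allow the shared information to diverge.

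### 3.2 Growing data and many tasks

Statistical mechanics predicts output correlations and transfer at proportional width [8, 9], with exact results for linear networks [10]. Heiss, Teichmann and Wutte [11] showed that MAP estimates benefit from sharing even at infinite width. Baxter [12] studied the information required per task for smooth families of priors of fixed dimension.

All-or-nothing transitions are known in sparse estimation [14, 15]. Sharp feature-learning transitions for single-task networks were derived non-rigorously in [13].

## 4 Information Sharing in a Multitask Bayesian NN

In this section we estimate the entropy of the observations and use it to compute the shared information.

### 4.1 Entropy of the observations

Let $D=\mathrm{KL}(Y\|\gamma)=\mathrm{Ent}(\gamma)-\mathrm{Ent}(Y)$, where $\mathrm{Ent}$ is differential entropy. If the observations are split into groups $a$ and $b$, then

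$$I(Y_a;Y_b)=I_{GP}+D-D_a-D_b.\tag{1}$$

Here $I_{GP}$ is the mutual information under the multitask GP, and $D_a,D_b$ are computed for each group alone. With $A'$ an independent copy of $A$, define

$$\Psi=\frac12\sum_k\big(s_k-\log(1+s_k)\big),\qquad X=\frac{\mathbb E\operatorname{tr}(AA'AA')}{8H^2}=\frac12\sum_{k,l}s_ks_l\operatorname{tr}(E_kE_lE_kE_l).$$

The term $X$ is additive over diagonal blocks of $A$. It is half the inner product of the tensor $\sum_ks_kE_k\otimes E_k$ with a copy in which two indices are exchanged. Hence $|X|\le\frac12\operatorname{tr}\mathcal S^2$.

**Claim 1: Entropy estimate.** *If $\delta\le\delta_0$, then $D=\Psi+X+O^*(\delta\Psi)$. For a single task we also have $s_1=O(\delta)$ and*

$$I(Y;U)=\tfrac12\operatorname{tr}\mathcal S+O^*(\delta\operatorname{tr}\mathcal S).\tag{2}$$

The proof is in Appendix A (*Entropy Estimate*).

### 4.2 Uncorrelated heads

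Let $\Omega=I$, and observe tasks $0,1,\dots,T$ at the same $n$ inputs with noise variance $\sigma^2$. For the rest of the main text, $A,G,\mathcal S$ refer to one task, and $\delta_T$ is the value of $\delta$ for $T$ tasks. The parameters $\kappa$ and $\eta$ do not depend on $T$. Define

$$I_T=I(Y_0;Y_1,\dots,Y_T),\qquad I_\infty=I(Y_0;U),\qquad F(T)=\frac12\sum_k\frac{Ts_k^2}{1+Ts_k}.$$

The sequence $I_T$ is nondecreasing. It is bounded by $I_\infty$, the value of being told the hidden layer. The multitask GP predicts $I_T=0$.

**Claim 2: Information shared through the hidden layer.** *If $\delta=\delta_{2T}\le\delta_0$, then*

$$I_T=F(T)+O^*\big(\sqrt\delta\,F(T)\big).$$

*Proof.* For $j$ tasks, $A$ is replaced by $I_{j\times j}\otimes A$. The nonzero eigenvalues become $js_k$, and $X$ becomes $jX$. Put $\psi(z)=\frac12\sum_k(zs_k-\log(1+zs_k))$, so that $\psi'=F$. For $j\le2T$, Claim 1 gives

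$$D_j=\psi(j)+jX+O^*(\delta\psi(j)).$$

By (1), $I_j=D_{j+1}-D_j-D_1$, in which $X$ cancels. Since $s_1=O(\delta)$,

$$\psi(j+1)-\psi(j)-\psi(1)=\frac12\sum_k\log\Big(1+\frac{js_k^2}{1+(j+1)s_k}\Big)=(1+O(\delta))F(j).$$

The error in a single difference is too large, so we average over $w=\lceil\sqrt\delta\,T\rceil$ consecutive values of $j$. By monotonicity, $I_T$ lies between the averages of $I_j$ over $[T-w+1,T]$ and over $[T,T+w-1]$.

Now $F(z)$ increases and $F(z)/z$ decreases. So $F(j)=(1+O(\sqrt\delta))F(T)$ on both windows, $\psi(1)\le F(T)$, and $\psi(2T)\le4TF(T)$. The differences $D_{j+1}-D_j$ telescope, so the error in either average is

$$O^*\big(\delta\psi(2T)/w+\delta\psi(1)\big)=O^*\big(\sqrt\delta F(T)\big).\qquad\square$$

Suppose $\kappa=O(n)$ and $\ell=O(\log H)$. Then the relative error vanishes when $n\log^2H\ll H$ and $Tn^2\log^2H\ll H^2$. The total number of labels may far exceed the width.

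### 4.3 Correlated heads

**Claim 3: The two mechanisms together.** *Let two tasks have the same inputs and noise variance, and heads of unit variance and correlation $\rho\in[-\frac12,\frac12]$. If $\delta_1\le\delta_0$, then*

$$I(Y_0;Y_1)=-\tfrac12\log\det(I-\rho^2G^2)+\tfrac12\operatorname{tr}\mathcal S^2+O^*\big((|\rho|+\delta_1)\operatorname{tr}\mathcal S^2\big).$$

*Proof.* The first term is $I_{GP}$. The sum and difference of the tasks, divided by $\sqrt2$, have independent heads of variances $1\pm\rho$. After whitening, the pair's matrix $A$ is block diagonal with blocks

$$A_\pm=J_\pm AJ_\pm,\qquad J_\pm=\sqrt{1\pm\rho}\,(I\pm\rho G)^{-1/2},\qquad\|J_\pm-I\|_{op}=O(|\rho|).$$

The pair has $\delta=O(\delta_1)$. Its fluctuation operator has four blocks $\mathbb E[A_\pm\otimes A_{\pm'}]/2H$. Each has operator norm $O(\delta_1)$ and lies within $O(|\rho|\,\|\mathcal S\|)$ of $\mathcal S$.

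Therefore, up to the stated error, $D=\operatorname{tr}\mathcal S^2+2X$ for the pair and $D_1=\frac14\operatorname{tr}\mathcal S^2+X$ for each task. Now apply (1). $\square$

### 4.4 Some Observations

**An adapted kernel collects the shared information.** From the source labels, form

$$\hat B=\mathcal S(I+T\mathcal S)^{-1}\sum_{t=1}^T(Y_tY_t^\top-I).$$

This is a shrunken form of the first-order kernel correction studied in [19]. Clip its eigenvalues to $[-\sqrt{\delta_1},\sqrt{\delta_1}]$ to get $B$, and predict $Y_0$ by $\mathcal N(0,(I-B)^{-1})$. For $\delta_1\le\delta_0$, the log-loss saved relative to the GP is

$$\tfrac12\mathbb E\big[\langle B,I+\Delta\rangle+\log\det(I-B)\big]=\tfrac14\mathbb E\big[\|\Delta\|^2-\|\Delta-B\|^2\big]+O\big(\sqrt{\delta_1}\,\mathbb E\|\hat B\|^2\big).$$

Clipping is the projection onto a convex set, which contains $\Delta$ outside a negligible event (Appendix A.1). So it can only reduce the distance to $\Delta$ there.

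The matrices $Y_tY_t^\top-I-\Delta$ are centered and independent given $U$. Their variance along $E_k$ is $2+2\,\mathbb E\operatorname{tr}(E_k\Delta E_k\Delta)=2+O(\delta_1)$. Computing coordinatewise, both $\mathbb E\|\hat B\|^2$ and $\mathbb E[\|\Delta\|^2-\|\Delta-\hat B\|^2]$ equal $(4+O(\delta_1))F(T)$. The saving is thus at least $F(T)-O^*(\sqrt{\delta_1}F(T))$.

The best possible saving is $I_T+D_1$, and $D_1=O^*((T^{-1}+\delta_1)F(T))$. So this predictor is asymptotically Bayes optimal, up to $O(H^{-10})$, when $T\to\infty$ and $\delta_{2T}\to0$.

**Other designs and architectures.** Claim 1 and (1) do not require common inputs. They also cover the adaptive network of [1]: let $u_j$ collect the $j$th units of all $\mathcal K$ basis networks, and multiply $r$ by $\mathcal K$.

## 5 ReLU Networks: Gradual Sharing

In this section we evaluate the formulas for ReLU networks and remove the restriction on $T$.

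Fix $d\ge1$. Let $h(x,u)=(u\cdot x)_+$ with $u\sim\mathcal N(0,I_{d+1})$. Take inputs on the sphere $\mathbb S^d$ with $|x_i\pm x_{i'}|\ge cn^{-1/d}$ for $i\ne i'$, and let $H^{-c'}\le\sigma^2\le1$. Constants may depend on $d,c,c'$. The effective sample size is

$$m=\min\big\{n,\ (n/\sigma^2)^{d/(d+3)}\big\}.$$

**Claim 4: Value of a shared ReLU layer.** *Suppose $m\to\infty$ and $m\log^2H=o(H)$. With uncorrelated heads, uniformly over $1\le T\le\infty$,*

$$I_T=(1+o(1))F(T)\asymp\frac{m^2}H\min\Big(1,\frac{Tm}H\Big).$$

*For two tasks, uniformly over head correlations $|\rho|\le\frac12$,*

$$I(Y_0;Y_1)=(1+o(1))\big(I_{GP}+F(1)\big),\qquad I_{GP}\asymp\rho^2m,\qquad F(1)\asymp m^3/H^2.$$

*Proof.* Appendix B (*Spectrum of a ReLU Layer*) shows that $\kappa\lesssim m$, $\operatorname{tr}G^2\asymp m$, and

$$s_1\lesssim\frac mH,\qquad\operatorname{tr}\mathcal S\asymp\frac{m^2}H,\qquad\sum_{k>L}s_k\lesssim\frac{m^2}H\Big(\frac mL\Big)^{2/d}\quad(L\ge1).\tag{3}$$

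For $L$ a large multiple of $m$, the first $L$ eigenvalues carry half the trace. So $\gtrsim m$ eigenvalues have order $m/H$. Together with $F(T)\le\frac12\min(1,Ts_1)\operatorname{tr}\mathcal S$, this gives the order of $F$.

Let $\omega=(H/(m\log^2H))^{1/2}\to\infty$ and $T_1=\lceil\omega H/m\rceil$. Since $n\le m^4$, we have $\ell=O(\log H)$ for up to $2T_1$ tasks, and $\delta_{2T_1}\to0$. Claim 2 therefore covers $T\le T_1$. With $L=\lceil m\sqrt\omega\rceil$,

$$F(\infty)-F(T_1)=\frac12\sum_k\frac{s_k}{1+T_1s_k}\le\frac L{T_1}+\sum_{k>L}s_k=o(m^2/H).$$

For $T>T_1$, the result now follows from $I_{T_1}\le I_T\le I_\infty$ and (2).

The second statement follows from Claim 3, because

$$|\rho|\,m^3/H^2\le(m/H)\big(\rho^2m+m^3/H^2\big).\qquad\square$$

For two tasks in this setting, the conclusion of [1] survives at finite width exactly when $|\rho|\gg m/H$. When $|\rho|\ll m/H$, almost all the shared information passes through the hidden layer. About $H/m$ uncorrelated tasks deliver a constant fraction of the value of knowing the layer.

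## 6 Sinusoidal Networks: All-or-Nothing Sharing

In this section we show that just beyond the range of Claim 2, sharing can follow a different law.

Let $h(x,u)=\sqrt2\sin(u\cdot x)$ with $u\sim\mathcal N(0,I_d)$, $\Omega=I$ and $\sigma^2=1$. The limiting kernel is the odd Gaussian kernel

$$k(x,x')=e^{-|x-x'|^2/2}-e^{-|x+x'|^2/2}.$$

Draw $n=\lfloor H^\theta\rfloor$ standard Gaussian inputs and fix them. Assume that $\theta\in(\frac12,1)$ is constant and $\log^2H\le d\le H^{o(1)}$. Define

$$T_*=\Big\lceil\frac{8H^2d\log d}{n^2}\Big\rceil.$$

**Claim 5: A critical number of tasks.** *On events for the inputs whose probability tends to one, $I_\infty=(1+o(1))n^2/(16H)$, and for every fixed $\varepsilon>0$,*

$$\frac{I_T}{I_\infty}\to\begin{cases}0&\text{if }T\le(1-\varepsilon)T_*,\\ 1&\text{if }T\ge(1+\varepsilon)T_*.\end{cases}$$

*In contrast, $F(2T_*)\le H^{o(1)}=o(I_\infty)$.*

The proof treats the hidden layer as a superposition code and detects its units by thresholding, as in [16]. Deducing a jump from a corner in the mutual information follows [14, 15].

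*Proof.* Put $\Lambda=\frac d2\log d$, so that $\log H=o(\Lambda)$ and $\Lambda=H^{o(1)}$.

*Step 1: The inputs.* With probability tending to one, all $|x_i|^2$ and all $|x_i\pm x_{i'}|^2$ with $i\ne i'$ lie in $[d/2,3d]$. Then $\|V-2I\|_{op}\le2ne^{-d/4}$ and $\eta\ge\frac13$. Also $|\varphi|^2\le2n$, so $\delta_1\to0$. Hoeffding's inequality on a net of mesh $1/n$ gives, again with probability tending to one,

$$\sup_{|u|,|u'|\le d}\Big|\tfrac2n\langle\varphi(u),\varphi(u')\rangle-k(u,u')\Big|\le n^{-1/2+o(1)}.\tag{4}$$

Let $\varrho=3\sqrt{\log d}$. For every fixed $u'$, Gaussian integration and the volume of a ball give

$$\mathbb P(|u|>d)\le e^{-d^2/4},\qquad\mathbb E\,k(u,u')^4\le2\cdot5^{-d/2},$$
$$\mathbb P(|u-u'|\le\varrho)\le(e\varrho^2/d)^{d/2}=e^{-(1-o(1))\Lambda}.\tag{5}$$

It follows that $\mathbb E|\varphi|^4=(1+o(1))n^2/4$, and (2) gives the value of $I_\infty$. In particular,

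$$T_*I_\infty=(1+o(1))H\Lambda.$$

Similarly, $\operatorname{tr}\mathcal S^2\le\mathbb E\langle\varphi(u_1),\varphi(u_2)\rangle^4/4H^2\le n^{2+o(1)}/H^2$. Since $F(T)\le\frac T2\operatorname{tr}\mathcal S^2$, this bounds $F(2T_*)$.

*Step 2: Reduction.* Let $\mathcal J(T)=I(U;Y_1,\dots,Y_T)$. The tasks are independent given $U$, so the chain rule gives

$$\mathcal J(T)=\sum_{j=0}^{T-1}(I_\infty-I_j).$$

We will prove

$$\mathcal J(T_*)\ge(1-o(1))H\Lambda,\qquad\mathcal J(2T_*)\le(1+o(1))H\Lambda.\tag{6}$$

Then both $\sum_{j<T_*}I_j$ and $\sum_{T_*\le j<2T_*}(I_\infty-I_j)$ are $o(T_*I_\infty)$. The two limits follow because $I_j$ is nondecreasing.

*Step 3: Lower bound.* Let $\xi=n/(2H)$, so that $T_*\xi^2/4=(1+o(1))\Lambda$. For a candidate unit $u$, put $g=\varphi(u)/|\varphi(u)|$ and

$$Z(u)=\frac1{T_*}\sum_{t=1}^{T_*}\langle g,Y_t\rangle^2.$$

Given $u$ and $U$, this has the law of $(1+g^\top\Delta g)\chi^2_{T_*}/T_*$.

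First let $u$ be a fresh draw from the prior. By (5), $\varrho\le|u|\le d$ except with probability $e^{-(1-o(1))\Lambda}$. Fix such a $u$. Then $|\varphi(u)|^2=(1+o(1))n/2$, and

$$g^\top\Delta g=\xi\sum_j(w_j-\mathbb Ew_j),\qquad w_j=\tfrac2n\langle g,\varphi(u_j)\rangle^2\in[0,4].$$

By (4), $w_j\le\Lambda^{-2}$ whenever $|u_j|\le d$ and $|u_j\pm u|\ge\varrho$. So $\mathbb P(w_j>\Lambda^{-2})\le e^{-(1-o(1))\Lambda}$. By (4) and (5),

$$H\,\mathbb Ew_j^2\le H^{1-2\theta+o(1)}\le\Lambda^{-2}.$$

Truncating the $w_j$ at $\Lambda^{-2}$ changes the mean of their sum by $o(1)$. Bernstein's inequality and a union bound give, for fixed $\beta\in(0,\frac14)$,

$$\mathbb P(|g^\top\Delta g|>\beta\xi)\le2e^{-c\beta^2\Lambda^2}+He^{-(1-o(1))\Lambda}=e^{-(1-o(1))\Lambda}.$$

The Chernoff bound for $\chi^2_{T_*}$ now yields

$$\mathbb P\big(Z(u)\ge1+(1-2\beta)\xi\big)\le\exp\big(-((1-3\beta)^2-o(1))\Lambda\big).$$

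Next let $u=u_1$. This unit contributes $(1+o(1))\xi$ to $g^\top\Delta g$, in probability. The others contribute $o(\xi)$ by the estimate above. The standard deviation of $\chi^2_{T_*}/T_*$ is also $o(\xi)$. So $Z(u_1)$ passes the same threshold with probability $1-o(1)$.

Apply data processing to this test, which compares the joint law of $u_1$ and the labels with the product of their laws. Letting $\beta\to0$ gives $I(u_1;Y_1,\dots,Y_{T_*})\ge(1-o(1))\Lambda$. The units are independent, so $\mathcal J(T_*)$ is at least $H$ times this.

*Step 4: Upper bound.* Let $\bar u_j$ be $u_j$ plus independent $\mathcal N(0,I_d/(d\log d))$ noise. Then

$$I(U;\bar U)=\tfrac{Hd}2\log(1+d\log d)=(1+o(1))H\Lambda.$$

Put $\Sigma=I+\Delta$ and $\bar\Sigma=\mathbb E[\Sigma\mid\bar U]$. Both dominate $I/3$. Bounding relative entropy by its symmetrization gives $\mathrm{KL}(\mathcal N(0,\Sigma)\|\mathcal N(0,\bar\Sigma))\le\frac92\|\Sigma-\bar\Sigma\|^2$. Hence

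$$\mathcal J(T)\le I(U;\bar U)+I(U;Y_1,\dots,Y_T\mid\bar U)\le I(U;\bar U)+\tfrac92T\,\mathbb E\|\Sigma-\bar\Sigma\|^2.$$

The units are independent and the sine is Lipschitz, so

$$\mathbb E\|\Sigma-\bar\Sigma\|^2\le\frac{\mathbb E\|P(u_1)-P(\bar u_1)\|^2}H\lesssim\frac nH\sum_i\frac{|x_i|^2}{d\log d}=o(I_\infty).$$

Taking $T=2T_*$ completes (6). $\square$

For $d=\lceil\log^2H\rceil$, Claim 2 holds when $T\ll H^2/(n^2\log^2H)$. Its conclusion fails at $2T_*$, which is larger only by logarithmic factors.

## 7 Conclusion and Future Work

We have computed the information that tasks share through a finite hidden layer and compared it with head correlation. For ReLU networks in fixed dimension it grows gradually with the number of tasks. For sinusoidal networks in growing dimension it arrives almost entirely at one critical number of tasks.

The results concern tasks drawn from the network prior, with one random layer of finite width. Several finite layers make the last hidden units dependent, and our proof does not cover that case. The regime $m\asymp H$ and the existence of a jump for ReLU networks in growing dimension are also left open.

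## Appendix A: Entropy Estimate

We compute the score of $Y$ along a Gaussian interpolation by removing one hidden unit, as in the cavity method.

Call a quantity *negligible* if it is at most $e^{-a\ell}$, where the constant $a$ can be made as large as needed by decreasing $\delta_0$. Since $I+\Delta\succeq\eta I$, the matrices, scores and polynomials in $y$ used below have moments of any fixed order at most $e^{O(\ell)}$. Events of negligible probability therefore contribute negligibly to their expectations.

### A.1 Reduction to bounded units

Let $p=e^{-a\ell}$ and $\kappa_*=\kappa\log(2/p)$. Adjoining a uniform variable to $u$ if necessary, choose an event $\mathcal B$ of probability exactly $p$ that contains $\{\|P\|_{op}>\kappa_*\}$. On $\mathcal B$, replace $P$ by $\mathbb E[P\mid\mathcal B]$. This preserves $G$. By Jensen's inequality the new $P$ satisfies $\|P\|_{op}\le\kappa_*$ and $\|P\|\le\sqrt r\kappa_*$.

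The operator $\mathcal S$ decreases by a positive operator of trace at most $\mathbb E[\|A\|^21_{\mathcal B}]$. So $\Psi$ and $X$ change negligibly.

Let $\mathcal E$ be the event that some unit lies in $\mathcal B$, and let $p'\le Hp$ be its probability. In both models,

$$\mathrm{Ent}(Y)=(1-p')\mathrm{Ent}(Y\mid\mathcal E^c)+p'\,\mathrm{Ent}(Y\mid\mathcal E)+I(Y;1_{\mathcal E}).$$

The first terms agree, and the last is at most the binary entropy of $p'$. Also, $\mathrm{Ent}(Y\mid\mathcal E)$ lies between $\frac N2\log(2\pi e\eta)$ and $\frac N2\log(2\pi e/p')$. So $D$ changes negligibly.

Put $\alpha=\kappa_*/H$ and $b=2\sqrt r\kappa_*/H$. In the new model,

$$\|A\|_{op}\le\alpha H,\qquad\mathbb EA^2\preceq\alpha HI,\qquad\|A\|\le bH,\qquad\sqrt{\alpha\ell}+b\lesssim\delta.$$

The matrix Bernstein inequality [20] gives

$$\mathbb P(\|\Delta\|_{op}\ge x)\le2N\exp\Big(-\frac{x^2}{2\alpha(1+x/3)}\Big).$$

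Thus $\|\Delta\|_{op}\lesssim\delta$ outside a negligible event, in either model. The same holds for $\Delta_-=\Delta-A(u_1)/H$.

In the original model, splitting on $\mathcal B$ gives $\mathbb E\Delta^2\preceq\mathbb EP^2/H\preceq O(\delta)I$. For a single task, $\langle P,B\rangle^2\le\operatorname{tr}(BP^2B)$, so $s_1=O(\delta)$. Moreover,

$$I(Y;U)=\tfrac12\mathbb E\big[\operatorname{tr}\Delta-\log\det(I+\Delta)\big]-D=\tfrac12\operatorname{tr}\mathcal S-D+O^*(\delta\operatorname{tr}\mathcal S).$$

The estimate for $D$ gives $D=O^*(\operatorname{tr}\mathcal S^2)$, and hence (2). It remains to prove that estimate in the bounded model.

### A.2 Interpolation

For $\tau\in(0,1)$, let $\Sigma=I+\tau\Delta$ and $y\mid U\sim\mathcal N(0,\Sigma)$. This is the Ornstein–Uhlenbeck evolution of $Y$ at time $-\frac12\log\tau$. The score of $y$ relative to $\gamma$ is $\tau v$, where $v=\mathbb E[\Delta\Sigma^{-1}y\mid y]$. De Bruijn's identity [21] states that

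$$D=\frac12\int_0^1\tau\,\mathbb E|v|^2\,d\tau.\tag{7}$$

Let $W=\sum_ks_k^2/(1+s_k)$, so that $W/4\le\Psi\le W/2$. Fix $\tau$ and put

$$M=(I+\tau^2\mathcal S)^{-1},\qquad R=\mathcal SM,\qquad\bar s_k=\frac{s_k}{1+\tau^2s_k}.$$

Then $M+\tau^2R=I$, and

$$\tau^2\operatorname{tr}R^2\le W,\qquad\tau^4\,\mathbb E\|R\Delta\|^2=2\tau^4\sum_k\bar s_k^2s_k\le2W.\tag{8}$$

Define $R^\sharp B=\sum_k\bar s_kE_kBE_k$, and define $\mathcal S^\sharp$ in the same way with $s_k$. We have $\pm E\otimes E\preceq\frac12(E^2\otimes I+I\otimes E^2)$ and $\sum_ks_kE_k^2=\mathbb EA^2/2H$. So both operators have operator norm at most $\alpha/2$.

Also $\sum_l\|R^\sharp E_l\|^2\le\operatorname{tr}R^2$ and $\sum_{s_l>\alpha}s_l\le2W/\alpha$. Splitting the next sum at $s_l=\alpha$ gives

$$\tau^4\,\mathbb E\|R^\sharp\Delta\|^2=2\tau^4\sum_ls_l\|R^\sharp E_l\|^2\le3\alpha W.\tag{9}$$

### A.3 A tensor bound

Let $\Theta_q=(\tau/H)^q\,\mathbb E[MA\otimes A^{\otimes q}]$. Then $\Theta_0=0$ and $\Theta_1=2\tau\mathsf R$, where $\mathsf R=\sum_k\bar s_kE_k\otimes E_k$. We claim that

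$$\|\Theta_q\|^2\lesssim q\,b^{2q-2}W\qquad(q\ge2).\tag{10}$$

Write $A=A_{lo}+A_{hi}$, where $A_{lo}$ is the projection onto the $E_k$ with $s_k\le1$. First,

$$\big\|\mathbb E[MA\otimes A_{lo}^{\otimes q}]\big\|^2=\mathbb E\big[\langle MA,MA'\rangle\langle A_{lo},A'_{lo}\rangle^q\big]\le(bH)^{2q-2}\,4H^2\sum_{s_k\le1}s_k^2\le8b^{2q-2}H^{2q}W.$$

Next, the tensor $Z=A^{\otimes q}-A_{lo}^{\otimes q}$ satisfies

$$\|Z\|^2=\|A\|^{2q}-\|A_{lo}\|^{2q}\le q(bH)^{2q-2}\|A_{hi}\|^2,\qquad\mathbb E\|A_{hi}\|^2\le4HW.$$

The covariance operator of $MA$ is $2H\mathcal SM^2$, whose operator norm is at most $H/(2\tau^2)$. By Cauchy–Schwarz in each coordinate of $Z$,

$$\|\mathbb E[MA\otimes Z]\|^2\le\frac H{2\tau^2}\,\mathbb E\|Z\|^2\le2q\,\tau^{-2}b^{2q-2}H^{2q}W.$$

Multiplying both bounds by $(\tau/H)^{2q}$ proves (10).

### A.4 Removing one hidden unit

Let $\mathrm{He}_q=\gamma^{-1}(-\nabla)^q\gamma$ be the Hermite tensors. For a tensor $\Theta$, let $\Theta[\mathrm{He}_q]$ denote contraction in its last $q$ indices. The squared $L^2(\gamma)$ norm of this is $q!$ times the squared norm of $\Theta$ symmetrized in those indices. By Gaussian hypercontractivity [21], which also holds for vector-valued functions, its $L^8$ norm is at most $7^{q/2}$ times its $L^2$ norm.

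Condition on $u_2,\dots,u_H$ with $\|\Delta_-\|_{op}\lesssim\delta$. Put

$$\Sigma_-=I+\tau\Delta_-,\qquad J=\Sigma_-^{-1/2},\qquad x=Jy,\qquad B=\tfrac\tau HJA(u_1)J.$$

Given $u_1$, we have $x\sim\mathcal N(0,I+B)$ with $\|B\|\le2b$. Let $L_B$ be its density relative to $\gamma$. Expanding the Fourier transform, and then differentiating, gives

$$L_B=\sum_{q\ge0}\frac{B^{\otimes q}[\mathrm{He}_{2q}]}{2^qq!},\qquad(I+B)^{-1}x\,L_B=\sum_{q\ge0}\frac{(I\otimes B^{\otimes q})[\mathrm{He}_{2q+1}]}{2^qq!}.$$

Both series converge in $L^8(\gamma)$. Put $\bar L=\mathbb E_{u_1}L_B$. Then $\|\bar L-1\|_8\lesssim b$. If $B$ has eigenvalues $\lambda_i$, then

$$\int L_B^{-2}\,d\gamma=\prod_i(1+\lambda_i)^{3/2}(1+3\lambda_i)^{-1/2}=e^{O(b^2)}.$$

So $\|1/\bar L\|_2\lesssim1$ by Jensen's inequality. Since $\Sigma^{-1}y=J(I+B)^{-1}x$, Bayes' rule gives

$$\mathbb E\big[(MA(u_1))\Sigma^{-1}y\mid y,u_2,\dots,u_H\big]=\frac Q{\bar L},$$
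$$Q=\sum_{q\ge1}Q_q,\qquad Q_q=\frac{\Theta_q[J^{\otimes(2q+1)}\mathrm{He}_{2q+1}(x)]}{2^qq!}.$$

As $(2q+1)!\le(2q+1)4^q(q!)^2$, we have $\|Q_q\|_8\le C^q\|\Theta_q\|$. By (8) and (10), $\|Q_1\|_8\lesssim\sqrt W$ and $\|Q-Q_1\|_8\lesssim b\sqrt W$. Hence, under the conditional law $\bar L\,d\gamma$ of $x$,

$$\int\Big|\frac Q{\bar L}-Q_1\Big|^2\bar L\,d\gamma\le\|Q-Q_1\bar L\|_4^2\,\|1/\bar L\|_2\lesssim b^2W.$$

For a positive definite matrix $\Gamma$, define

$$c(y,\Gamma)=\mathsf R\big[(\Gamma^{1/2})^{\otimes3}\mathrm{He}_3(\Gamma^{-1/2}y)\big]=\sum_k\bar s_k\Big((y^\top E_ky-\langle E_k,\Gamma\rangle)E_ky-2E_k\Gamma E_ky\Big).$$

We have $Q_1=\tau\mathsf R[J^{\otimes3}\mathrm{He}_3(x)]$, and $\tau c(y,\Sigma_-)$ is the same expression with $J^{-1}$ in place of $J$. Their difference is $O(\delta\sqrt W)$ in $L^4(\gamma)$, and therefore in $L^2(\bar L\,d\gamma)$.

Write $\approx$ for equality up to $O(\delta\sqrt W)$ plus a negligible term, in $L^2$. Exchangeability of the units and conditioning on $y$ now give

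$$\mathbb E[(M\Delta)\Sigma^{-1}y\mid y]\approx\tau\,\mathbb E[c(y,\Sigma_-)\mid y].\tag{11}$$

### A.5 The score and its norm

For symmetric $Z$,

$$c(y,I+\tau Z)=c(y,I)-\tau(RZ)y-2\tau(R^\sharp Z)y.\tag{12}$$

If $Z$ depends only on $U$ and $\|\Delta\|_{op}\lesssim\delta$, then

$$\mathbb E[|Zy|^2\mid U]=(1+O(\delta))\|Z\|^2,\qquad\mathbb E[|Z(\Sigma^{-1}-I)y|^2\mid U]\lesssim\delta^2\|Z\|^2.$$

Also $\mathbb E[\Delta_-\mid y]=(1-1/H)\,\mathbb E[\Delta\mid y]$, and $1/H\le\delta$. Using (8), (9) and (12), equation (11) becomes

$$\mathbb E[(M\Delta)\Sigma^{-1}y\mid y]\approx\tau c(y,I)-\tau^2\,\mathbb E[(R\Delta)\Sigma^{-1}y\mid y].$$

Since $M+\tau^2R=I$, this says $v\approx\tau c(y,I)$. Applying (12) and (9) once more,

$$v\approx\tau c(y,\Sigma)+\tau^2(R\Delta)y.$$

Given $U$, the two terms on the right have Hermite degrees three and one, so they are orthogonal. Each has second moment $O^*(W)$.

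In the first term, dropping $(\Sigma^{1/2})^{\otimes3}$ changes the second moment by $O^*(\delta W)$. Summing over the six permutations of three indices,

$$\int|\mathsf R[\mathrm{He}_3]|^2d\gamma=2\sum_k\bar s_k^2+4\sum_{k,l}\bar s_k\bar s_l\operatorname{tr}(E_kE_lE_kE_l).$$

The double sum differs from $2X$ by at most

$$\big(\|R^\sharp\|_{op}+\|\mathcal S^\sharp\|_{op}\big)\sum_k(s_k-\bar s_k)\le\alpha W.$$

The second term has second moment $2\tau^4\sum_k\bar s_k^2s_k+O^*(\delta W)$. Adding, we obtain uniformly in $\tau$

$$\mathbb E|v|^2=2\tau^2\sum_k\frac{s_k^2}{1+\tau^2s_k}+8\tau^2X+O^*(\delta W).$$

Finally, $\int_0^1\tau^3s^2(1+\tau^2s)^{-1}d\tau=\frac12(s-\log(1+s))$. Substituting into (7) proves Claim 1. $\square$

## Appendix B: Spectrum of a ReLU Layer

In this section we prove the estimates used in Claim 4. Put

$$\varepsilon=m^{-1/d}=\max\{n^{-1/d},(\sigma^2/n)^{1/(d+3)}\}.$$

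Let $K$ be the kernel matrix, so that $V=K+\sigma^2I$. Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space on $\mathbb S^d$. Every $f$ in this space satisfies $|V^{-1/2}(f(x_i))_i|\le\|f\|_K$.

The ReLU kernel has positive eigenvalues on spherical harmonics of degrees $0$ and $1$, and eigenvalues of order $k^{-(d+3)}$ in even degree $k\ge2$ [18, Appendix D]. So the space contains the linear functions. On even functions, $\|\cdot\|_K$ is equivalent to the Sobolev norm of order $\nu=(d+3)/2\ge2$. Each Sobolev bound below follows by differentiation at integer orders at least $2$, and by interpolation between them.

### B.1 The kernel matrix

Consider smooth even bumps of radius $\zeta$ with disjoint supports. A combination $f$ with coefficient vector $a$ satisfies

$$\|f\|_K^2\lesssim\zeta^{d-2\nu}|a|^2=\zeta^{-3}|a|^2.$$

Bumps of radius $\asymp n^{-1/d}$ at the points $\pm x_i$ interpolate arbitrary data. Hence $\lambda_{\min}(K)\gtrsim n^{-3/d}$, and

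$$\lambda_{\min}(V)\gtrsim n\varepsilon^{d+3}.\tag{13}$$

Next, partition projective space into the $O(m)$ Voronoi cells of a maximal $\varepsilon$-separated set. Each cell contains $O(n/m)$ inputs, so $\gtrsim m$ cells contain $\gtrsim n/m$ inputs. Keep a constant fraction of these with $10\varepsilon$-separated centers, and take bumps of radius $2\varepsilon$ equal to one on them. On their span,

$$\sum_if(x_i)^2\gtrsim n\varepsilon^{d+3}\|f\|_K^2\ge\sigma^2\|f\|_K^2.$$

By the min–max principle, $K$ has $\gtrsim m$ eigenvalues $\gtrsim\sigma^2$. So $G=KV^{-1}$ has $\gtrsim m$ eigenvalues $\gtrsim1$.

### B.2 The whitened features

We show that for unit vectors $w,w'$,

$$|\varphi(w)|^2\lesssim m,\qquad|\varphi(w)-\varphi(w')|\lesssim\sqrt m\,|w-w'|/\varepsilon.\tag{14}$$

Let $\chi$ be smooth and even, with $\chi(z)=|z|$ for $|z|\ge1$. Write

$$2(w\cdot x)_+=w\cdot x+\varepsilon\chi(w\cdot x/\varepsilon)+e(x).$$

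The linear term has bounded norm. The second term is even, and its squared norm is $O(\varepsilon^{3-2\nu})=O(m)$. The remainder $e$ is $O(\varepsilon)$ and vanishes outside the slab $|w\cdot x|\le\varepsilon$. By separation, this slab contains $O(n\varepsilon)$ inputs. By (13), the whitened remainder has squared norm $O(n\varepsilon^3/(n\varepsilon^{d+3}))=O(m)$. This proves the first bound.

Along a great circle with unit tangent $\dot w$, the derivative of $2(w\cdot x)_+$ is $(\dot w\cdot x)(1+\operatorname{sign}(w\cdot x))$. Replace the sign by $\chi'(w\cdot x/\varepsilon)$. The resulting even term has squared norm $O(\varepsilon^{1-2\nu})=O(m/\varepsilon^2)$. The remainder is $O(1)$ on the slab and zero elsewhere, so it also contributes $O(m/\varepsilon^2)$. Integrating along the circle proves the second bound.

### B.3 The fluctuation operator

Write $u=|u|w$, with $|u|$ and $w$ independent. Then $P(u)=|u|^2\varphi(w)\varphi(w)^\top$. By (14), we may take $\kappa\lesssim m$, and $\operatorname{tr}G\lesssim m$. With B.1, this gives $\operatorname{tr}G\asymp\operatorname{tr}G^2\asymp m$.

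Since $(\operatorname{tr}G)^2\le\mathbb E|\varphi(u)|^4\lesssim m^2$ and $m\to\infty$,

$$2H\operatorname{tr}\mathcal S=\mathbb E|\varphi(u)|^4-\operatorname{tr}G^2\asymp m^2.$$

For symmetric $B$,

$$\mathbb E\langle P,B\rangle^2\lesssim m\,\mathbb E|B\varphi(w)|^2\lesssim m\operatorname{tr}(BGB)\le m\|B\|^2,$$

so $s_1\lesssim m/H$.

Finally, take a net $w_1,\dots,w_L$ of $\mathbb S^d$ with mesh $O(L^{-1/d})$. By (14), $P(u)$ lies within $O(|u|^2m(m/L)^{1/d})$ of the span of $P(w_1),\dots,P(w_L)$. The trace of $\mathcal S$ on the orthogonal complement of this span is therefore $O((m^2/H)(m/L)^{2/d})$. That trace is at least $\sum_{k>L}s_k$, which completes (3). $\square$
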